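# Loewner Theory and Convex Order for the Quantum Spectral Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rey-Bellet attaches to a state $\sigma$, an observable $L$ and an order $\alpha\in[\frac12,\infty]$ a probability measure $\omega_\alpha$ that turns sandwiched Rényi robustness into a classical problem. We ask for which continuous functions $f$ on an open interval the average $\int f\,d\omega_\alpha$ respects the quantum structure in every finite dimension. We prove that data processing, convexity in $L$ and, for $\alpha>\frac12$, concavity in $\sigma$ are equivalent. They hold exactly when $f''$ belongs to an explicit cone, generated by powers of order $\alpha/(\alpha-1)-2$. Monotonicity in $L$ has a parallel characterization. At $\alpha=\frac12$ these are the theorems of Kraus and Loewner. At $\alpha=1$ they include a converse to Lieb's concavity theorem: an average against the Bessis–Moussa–Villani measure is concave in the state only if $f''$ is the Laplace transform of a positive measure. We also show that $\omega_\alpha$ lies below the Born measure in the convex order, for all pairs $(\sigma,L)$, if and only if $\alpha\in[\frac12,\frac23]\cup\{\infty\}$. At every other order there is a qutrit counterexample.

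## 1 Introduction

Which classical statistics of a quantum spectral measure behave as quantum quantities should? Let $\sigma$ be a faithful state on $\mathbb C^n$ and $L$ a Hermitian matrix. Rey-Bellet [19] showed that maximizing $\operatorname{tr}(L\rho)$ over a sandwiched Rényi ball around $\sigma$ is equivalent to a classical robust problem for a probability measure $\omega_\alpha=\omega_\alpha[\sigma,L]$. This measure is the Born measure $\nu_L$ at $\alpha=\frac12$, Stahl's measure [24] at $\alpha=1$, and a layer-cake measure at $\alpha=\infty$.

The robust problem tests $\omega_\alpha$ against one family of functions: the powers $(x\ell+y)_+^r$, where $r=\alpha/(\alpha-1)$, or the exponentials if $\alpha=1$. But $\omega_\alpha$ is a genuine law, so for any continuous $f$ we can form
$$E_f(\sigma,L):=\int f\,d\omega_\alpha[\sigma,L].$$
At $\alpha=\frac12$ this is $\operatorname{tr}\sigma f(L)$. It is monotone or convex in $L$ precisely when $f$ is operator monotone or operator convex. Each order therefore has its own Loewner problem. For $\alpha>\frac12$ the dependence on $\sigma$ is nonlinear, and one can also ask for concavity in the state.

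We solve these problems at every order. Let $\mathcal C_s$ be the cone of positive mixtures of the constant $1$ and the functions $(\ell-c)_+^s$ and $(c-\ell)_+^s$, with the limiting cases given in Definition 2.1. Requiring each property in all finite dimensions, we prove (Theorems 2.1 and 2.2)
$$E_f\text{ is monotone in }L\iff f'\in\mathcal C_{r-1},$$
$$E_f\text{ obeys data processing}\iff E_f\text{ is convex in }L\iff f''\in\mathcal C_{r-2}.$$
For $\alpha>\frac12$, the second line is also equivalent to concavity in $\sigma$. The admissible functions are the operator convex ones at $\alpha=\frac12$, those with exponentially convex second derivative at $\alpha=1$, and all convex functions at $\alpha=\infty$. Thus the inequalities behind the robust problem generate every inequality of this kind. Corollary 2.1 deduces which classical $\varphi$-divergence problems, for superlinear $\varphi$ differentiable at $1$, obey data processing when evaluated on $\omega_\alpha$.

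One instance of data processing behaves differently, namely the measurement of $L$ itself. It is shown in [19] that $\omega_\alpha$ has the mean of $\nu_L$ and no larger variance, an effect called quantum deflation there. We find (Theorem 5.1) that deflation extends to all convex functions on a disconnected set of orders:
$$\omega_\alpha\preceq_{\rm cx}\nu_L\ \text{ for all }(\sigma,L)\iff\alpha\in[\tfrac12,\tfrac23]\cup\{\infty\}.$$
For $1\le\alpha<\infty$, the mean absolute deviation of $\omega_\alpha$ can even exceed that of $\nu_L$ by an arbitrarily large factor.

**Related work.** The existence of $\omega_\alpha$ rests on [12, 20, 24]. Our sufficient conditions follow from data processing for the divergences [1, 10, 17], and belong to the circle of the concavity theorems of Lieb [16] and Epstein [9]; see also [4]. At $\alpha=\infty$, data processing for all convex functions appears, for pairs of states, in [13, 21]. The new part of Theorems 2.1 and 2.2 is necessity.

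At $\alpha=\frac12$ necessity is due to Loewner [18], Kraus [14], and Bendat and Sherman [3]. When $p=\alpha/(1-\alpha)$ is a positive integer and $F^{(p)}=f$, one has $E_f=\partial_u^p\operatorname{tr}F(L+u\sigma^{1/p})|_{u=0}$ [20, Thm. 3.1]. At those orders Theorem 2.1 amounts to the characterization of operator $p$-tone functions by Franz, Hiai and Ricard [11], applied to $F'$. We know of no earlier result for the remaining orders in Theorem 2.1, or for $\frac12<\alpha<\infty$ in Theorem 2.2. For $\alpha\le1$ we pass through Hankel matrices, as in [3, 11]. For $\alpha>1$ the admissible functions need not be analytic. There we use Hahn–Banach duality, as Sparr [23] did for Loewner's theorem, together with a new approximation theorem for matrix pencils.

The convex order at $\alpha=\infty$ is [19, Prop. 6.1]. For integer $p$, the moments of $\omega_\alpha$ are averages of traces of words in $\sigma^{1/p}$ and $L$. The counterexamples [5] to the upper bound in the refined Bessis–Moussa–Villani conjecture therefore already exclude the convex order at some such $p$. Theorem 5.1 locates the exact threshold. Dinh, Le and Vuong [7] study the comparison in the other direction, with the spectral pinching of $L$.

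The paper is organized as follows. Section 2 states the two characterizations and proves sufficiency. Sections 3 and 4 prove necessity for $\alpha\le1$ and $\alpha>1$. Section 5 treats the convex order, Section 6 lists open questions, and Appendix A contains two classical arguments.

## Notation

$r=\alpha/(\alpha-1)$, with $r=\infty$ at $\alpha=1$ and $r=1$ at $\alpha=\infty$. We put $\beta=1/(2r)$ and, for $\alpha<1$, $p=-r\ge1$.

$x_+^s$ equals $x^s$ for $x>0$ and $0$ otherwise, for every real $s$. The rising factorial is $(p)_j$.

$J=(a,b)$ is an open interval, possibly unbounded. Derivatives of continuous functions are distributional.

Scalars stand for multiples of the identity. A channel is a completely positive trace-preserving map between matrix algebras.

A Pick function is a holomorphic map from the upper half-plane to its closure. Its Herglotz measure is the vague limit of $\pi^{-1}\operatorname{Im}F(c+iy)\,dc$ as $y\downarrow0$. Pointwise convergence of Pick functions implies vague convergence of these measures [8].

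## 2 Test functions for the spectral measures

### 2.1 The transform identities

We use the classicalization theorem [19, Thm. 4.1] in the following form. For $\sigma>0$ and $L=L^*$ there is a positive measure $\omega_\alpha[\sigma,L]$ on $[\lambda_{\min}(L),\lambda_{\max}(L)]$, with mass $\operatorname{tr}\sigma$ and first moment $\operatorname{tr}\sigma L$, such that
$$\int(x\ell+y)_+^r\,d\omega_\alpha=\operatorname{tr}\big[\sigma^\beta(xL+y)\sigma^\beta\big]_+^r\quad(\alpha\ne1),\qquad \int e^{t\ell}\,d\omega_1=\operatorname{tr}e^{\log\sigma+tL}.\tag{1}$$
Here $x,y$ are arbitrary reals if $\alpha>1$, and $xL+y>0$ if $\alpha<1$. These transforms determine a compactly supported measure.

In [19] the first identity is written for one sign of $x$. For $\alpha>1$ its derivation from Heinävaara's identity covers both signs. For $\alpha<1$ the other sign follows by analytic continuation in $x/y$. We have extended the definition to unnormalized $\sigma$ by homogeneity.

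By uniqueness, $\omega_\alpha$ is unitarily invariant, additive under direct sums, and covariant under affine changes of $L$. By weak compactness, convergence of transforms implies weak convergence of measures carried by a fixed compact interval. This has two consequences.

- For $\alpha<1$, the measure extends continuously to $\sigma\ge0$, with
$$\int(1-t\ell)^{-p}d\omega_\alpha=\operatorname{tr}\big[\sigma^{1/2p}(1-tL)^{-1}\sigma^{1/2p}\big]^p.\tag{2}$$
- For $\alpha\ge1$, a block of vanishing weight decouples. If $L_{11}$ is the first diagonal block of $L$, then
$$\omega_\alpha[\sigma_1\oplus\varepsilon\sigma_2,L]\to\omega_\alpha[\sigma_1,L_{11}]\qquad(\varepsilon\downarrow0).\tag{3}$$

### 2.2 The two characterizations

**Definition 2.1 (The cones).** For real $s\ne-1$, let $\mathcal C_s(J)$ consist of the locally integrable functions on $J$ of the form
$$g(\ell)=g_0+\int(\ell-c)_+^s\,d\mu_+(c)+\int(c-\ell)_+^s\,d\mu_-(c),$$
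where $g_0\ge0$ and $\mu_\pm$ are positive measures on $\mathbb R$. Let $\mathcal C_{-1}(J)$ be the cone of positive Radon measures on $J$. Let $\mathcal C_\infty(J)$ consist of the functions $\int e^{t\ell}d\mu(t)$, with $\mu\ge0$ on $\mathbb R$, that are finite on $J$.

For $s<-1$, local integrability forces $\mu_\pm(J)=0$. If $0\in J$, the substitution $t=1/c$ then gives the equivalent form
$$g(\ell)=\int_{[1/a,\,1/b]}(1-t\ell)^s\,d\mu(t),\qquad\mu\ge0\text{ finite}.\tag{4}$$

In both theorems below, $\alpha\in[\frac12,\infty]$ and $f:J\to\mathbb R$ is continuous. Observables have spectrum in $J$, states are faithful, and each property is required in every finite dimension.

**Theorem 2.1 (Monotone test functions).** *The inequality $E_f(\sigma,L)\le E_f(\sigma,L')$ holds for all $\sigma$ and all $L\le L'$ if and only if $f'\in\mathcal C_{r-1}(J)$.*

**Theorem 2.2 (Convex test functions).** *The following are equivalent:*

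*(a) $E_f(\sigma,\Phi^*(L))\le E_f(\Phi(\sigma),L)$ for all $\sigma$, $L$ and channels $\Phi$ with $\Phi(\sigma)>0$;*

*(b) $L\mapsto E_f(\sigma,L)$ is convex for every $\sigma$;*

*(c) $f''\in\mathcal C_{r-2}(J)$.*

*If $\alpha>\frac12$, they are also equivalent to:*

*(d) $\sigma\mapsto E_f(\sigma,L)$ is concave for every $L$.*

The restriction in (d) is needed because $E_f$ is linear in $\sigma$ at $\alpha=\frac12$. As an example, take $\alpha=1$ and $J=\mathbb R$. The second moment of Stahl's measure satisfies (a), (b) and (d). The fourth moment satisfies none of them, since a nonzero element of $\mathcal C_\infty$ has no zeros.

### 2.3 Sufficiency

Let $Q_\alpha(\rho\|\sigma)=\operatorname{tr}(\sigma^{-\beta}\rho\sigma^{-\beta})^\alpha$. For finite $\alpha\neq1$ and Hermitian $K$, with $K>0$ if $\alpha<1$,
$$\operatorname{tr}[\sigma^\beta K\sigma^\beta]_+^r=\sup_{\rho\ge0}\big\{r\operatorname{tr}K\rho-(r-1)Q_\alpha(\rho\|\sigma)\big\}.$$
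This follows by substituting $\rho=\sigma^\beta X\sigma^\beta$ and using von Neumann's trace inequality, as in [19, Thm. 3.3]. At $\alpha=\infty$ the right side is replaced by $\sup_{0\le\rho\le\sigma}\operatorname{tr}K\rho$. At $\alpha=1$ we use the Gibbs variational principle.

Both $(r-1)Q_\alpha$ and the relative entropy decrease under channels [10, 17], and channels preserve $0\le\rho\le\sigma$. Hence every integrand in (1) satisfies (a). The same formulas show that $E_f$ is monotone in $L$ for $f=(\ell-c)_+^r/r$ and $f=-(c-\ell)_+^r/r$, and for $f=e^{t\ell}/t$ at $\alpha=1$. Integrating the representation of $f'$ proves sufficiency in Theorem 2.1.

Now assume (c). Affine functions satisfy (a) with equality. So (a) holds for each integrand in (1) minus a supporting line at a fixed point of $J$. It also holds for $\ell^2$, which up to affine terms is a locally uniform limit of positive multiples of these functions. Integrating $f''$ twice writes $f$ as an affine function plus a positive mixture of such nonnegative functions. Tonelli's theorem gives (a).

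Next, (a) implies (b) by taking $\Phi(X)=\lambda X\oplus(1-\lambda)X$ and the observable $L_1\oplus L_2$. It implies (d) by applying the partial trace to $\lambda\sigma_1\oplus(1-\lambda)\sigma_2$.

### 2.4 Two reductions

**Lemma 2.1 (Closedness).** *Let $s\in(\mathbb R\setminus\{-1\})\cup\{\infty\}$, let $J_n\uparrow J$ be open intervals, and let $g_n\in\mathcal C_s(J_n)$ converge to $g$ in distributions. Then $g\in\mathcal C_s(J)$.*

The proof is in Appendix A. By translation covariance, the hypotheses of both theorems pass to mollifications of $f$ on slightly smaller intervals. It therefore suffices to prove necessity for smooth $f$, apart from the cone $\mathcal C_{-1}$, which is covered by the next lemma.

**Lemma 2.2 (Removing one site).** *Let $\alpha\ge1$ and assume (b) or (d). For $\sigma>0$, $\kappa>0$ and every bordered matrix with spectrum in $J$,*
$$E_f\left(\sigma\oplus\kappa,\begin{pmatrix}L&y\\y^*&l\end{pmatrix}\right)\ge E_f(\sigma,L)+\kappa f(l).\tag{5}$$

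*Proof.* The left side is even in $y$, by unitary invariance. This gives (5) under (b). Under (d), homogeneity makes $E_f$ superadditive in the state. Write
$$\sigma\oplus\kappa=\big((1-\varepsilon)\sigma\oplus\varepsilon\kappa\big)+\big(\varepsilon\sigma\oplus(1-\varepsilon)\kappa\big)$$
and let $\varepsilon\downarrow0$, using (3). ∎

With $\sigma=\kappa=1$ and $L=l$, inequality (5) reads $f(l+y)+f(l-y)\ge2f(l)$. Thus $f$ is convex, which completes the proof of Theorem 2.2 at $\alpha=\infty$.

In Sections 3 and 4, $f$ is smooth. We put $k=1$ if $E_f$ is assumed monotone, and $k=2$ if (b) or (d) is assumed. The goal is $f^{(k)}\in\mathcal C_{r-k}(J)$.

### 2.5 A consequence for robust values

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, convex and superlinear, with $\varphi(1)=\varphi'(1)=0$. For a compactly supported law $\nu$, put
$$V^\varphi(q;\nu)=\sup\Big\{\int\ell\,dP:\ P\ll\nu\text{ a probability measure},\ \int\varphi(dP/d\nu)\,d\nu\le q\Big\}.$$

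**Corollary 2.1 (Admissible divergences).** *The inequality*
$$V^\varphi\big(q;\omega_\alpha[\sigma,\Phi^*(L)]\big)\le V^\varphi\big(q;\omega_\alpha[\Phi(\sigma),L]\big)$$
*holds for all $q>0$, all Hermitian $L$, and all $\sigma,\Phi$ as in (a) if and only if $(\varphi^*)''\in\mathcal C_{r-2}(\mathbb R)$.*

*Proof.* Let $f=\varphi^*$. Classical duality [2, 22] gives
$$V^\varphi(q;\nu)=\inf_{\lambda>0,\,c}\Big\{c+\lambda q+\lambda\int f\Big(\frac{\ell-c}\lambda\Big)d\nu\Big\},$$
$$O(\nu):=\sup_{q>0}\{V^\varphi(q;\nu)-q\}=\inf_c\Big\{c+\int f(\ell-c)\,d\nu\Big\}.$$
The first formula and Theorem 2.2 give sufficiency.

For necessity, note that $c+f(-c)$ is convex, nonnegative, and zero only at $c=0$. Also $c+\int f(\ell-c)d\nu\ge\int\ell\,d\nu$. Hence the minimizing $c$ for $(1-\varepsilon)\delta_0+\varepsilon\nu$ tends to $0$, and
$$\varepsilon^{-1}O\big((1-\varepsilon)\delta_0+\varepsilon\nu\big)\to\int f\,d\nu .$$
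Apply the hypothesis to the state $(1-\varepsilon)\oplus\varepsilon\sigma$, the observable $0\oplus L$, and the channel $X\mapsto X_{11}\oplus\Phi(X_{22})$. The limit is (a). ∎

## 3 Necessity for $\alpha\le1$: Hankel matrices

Put $\gamma_j=(p)_j$ if $\alpha<1$, and $\gamma_j=1$ if $\alpha=1$. The transform of a signed measure $\eta$, namely $\int(1-t\ell)^{-p}d\eta$ or $\int e^{t\ell}d\eta$, is then
$$Z_\eta(t)=\sum_j\frac{\gamma_jt^j}{j!}\int\ell^j\,d\eta .$$

**Proposition 3.1 (Hankel positivity).** *For all $x\in J$ and $m\ge1$, the matrix $\big[f^{(i+j+k)}(x)/\gamma_{i+j+k}\big]_{i,j=0}^m$ is positive semidefinite.*

*Proof.* Translate so that $x=0$, and fix a real polynomial $P(t)=\sum_{j=0}^ma_jt^j$. All estimates below are uniform for complex $|t|\le1$.

**Step 1: localization.** We shall construct signed measures $\eta_\varepsilon$, of bounded total variation and supported in $[-C\varepsilon,C\varepsilon]$, such that
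$$\int f\,d\eta_\varepsilon\ge0,\qquad \varepsilon^{-N}Z_{\eta_\varepsilon}(t)\to C't^kP(t)^2\tag{6}$$
for some $N,C'>0$. This suffices. Indeed, Cauchy's formula gives the limit of each moment of $\varepsilon^{-N}\eta_\varepsilon$. Expanding $f$ to an order larger than $N$ and $2m+k$ then gives
$$0\le\lim_{\varepsilon\to0}\varepsilon^{-N}\int f\,d\eta_\varepsilon=C'\sum_{i,j}a_ia_j\frac{f^{(i+j+k)}(0)}{\gamma_{i+j+k}}.$$

Let $S$ be the adjacency matrix of the path $e_0,\dots,e_m$, and let $L=\varepsilon S$. Given a real vector $y$, put
$$L_\pm=\begin{pmatrix}L&\pm y\\\pm y^T&0\end{pmatrix},$$
and call the additional basis vector $e_*$.

**Step 2: $\alpha<1$.** Let $R=(1-tL)^{-1}$. The Neumann series gives $R_{j0}=(\varepsilon t)^j(1+O(\varepsilon))$. With $y=\sum_ja_j\varepsilon^{m+1-j}e_j$ we get
$$\vartheta:=y^TRe_0=\varepsilon^{m+1}\big(P(t)+O(\varepsilon)\big).$$
The hypotheses extend to singular states by continuity. For $\sigma_0=e_0e_0^T$, the transform (2) is the $p$-th power of the $(0,0)$ entry of the resolvent.

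If $E_f$ is monotone, take $\eta_\varepsilon=\omega_\alpha[\sigma_0,L+yy^T]-\omega_\alpha[\sigma_0,L]$. The resolvent entry changes by $t\vartheta^2/(1-ty^TRy)$. So $Z_{\eta_\varepsilon}=pt\vartheta^2(1+O(\varepsilon))$.

Under (b), take $\eta_\varepsilon=\omega_\alpha[\sigma_0,L_+]-\omega_\alpha[\sigma_0,L\oplus0]$. The matrices $L_\pm$ give the same measure, so $\int f\,d\eta_\varepsilon\ge0$. For $\tilde R=(1-tL_+)^{-1}$, Schur complements give
$$\tilde R_{00}=R_{00}+\frac{t^2\vartheta^2}{1-t^2y^TRy},\qquad\tilde R_{0*}=\frac{t\vartheta}{1-t^2y^TRy}.$$
So $Z_{\eta_\varepsilon}=pt^2\vartheta^2(1+O(\varepsilon))$.

Under (d) we have $p>1$. Put $\sigma_*=\delta^pe_*e_*^T$ and
$$\eta_\varepsilon=\omega_\alpha[\sigma_0+\sigma_*,L_+]-\omega_\alpha[\sigma_0,L_+]-\omega_\alpha[\sigma_*,L_+].$$
Superadditivity gives $\int f\,d\eta_\varepsilon\ge0$. For the first measure, the two nonzero eigenvalues of the matrix in (2) are
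$$\tilde R_{00}+\delta\tilde R_{0*}^2/\tilde R_{00}+O(\delta^2)\qquad\text{and}\qquad\delta(1+o(1)).$$
Thus $Z_{\eta_\varepsilon}=p\delta t^2\vartheta^2(1+O(\varepsilon))+O(\delta^{\min(p,2)})$. Choose $\delta=\varepsilon^K$ with $K(\min(p,2)-1)>2m+2$.

In each of the three cases, (6) holds.

**Step 3: $\alpha=1$.** Take $\log\sigma=-\varepsilon^{-1}(1-e_0e_0^T)$, and put $M=\log\sigma+tL$ and $\zeta=\varepsilon^2t$. The matrix $\varepsilon M=-(1-e_0e_0^T)+\zeta S$ has a simple eigenvalue of size $O(\zeta^2)$. Normalize its eigenvector by $\psi_0=1$. The Neumann series gives $\psi_j=\zeta^j(1+O(\zeta))$, and the spectral projection is $\psi\psi^T/\psi^T\psi$. The other eigenvalues lie inside the circle $|z+1|=\frac12$, on which the resolvent is bounded. They contribute $O(e^{-1/(2\varepsilon)})$ to $e^M$. With $y=\sum_ja_j\varepsilon^{2(m+1-j)}e_j$, it follows that
$$y^Te^My=\varepsilon^{4m+4}\big(P(t)^2+O(\varepsilon)\big).$$
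Put $\delta=\varepsilon^{4m+6}$, and note that $\|e^{uM}\|\le e^{2\varepsilon}$ for $0\le u\le1$.

If $k=1$, take $\eta_\varepsilon=\omega_1[\sigma,L+\delta yy^T]-\omega_1[\sigma,L]$. Duhamel's formula gives $Z_{\eta_\varepsilon}=\delta t\,y^Te^My+O(\delta^2)$.

If $k=2$, take $\eta_\varepsilon=\omega_1[\sigma\oplus e^{-1/\delta},L_+]-\omega_1[\sigma\oplus e^{-1/\delta},L\oplus0]$. Then $\int f\,d\eta_\varepsilon\ge0$ by (5). In the Dyson series in $y$, the odd terms have trace zero. The term of order $2j$ contains at least $j$ factors $e^{-u_i/\delta}$ in separate integration variables, so it is bounded by $(C\delta)^j$. Since $\|M\|=O(1/\varepsilon)$,
$$Z_{\eta_\varepsilon}=t^2\int_0^1e^{-u/\delta}\,y^Te^{(1-u)M}y\,du+O(\delta^2)=\delta t^2\,y^Te^My+O(\delta^2/\varepsilon).$$
Again (6) holds in both cases. ∎

**Lemma 3.1 (From Hankel matrices to integrals).** *Let $g\in C^\infty(J)$. Let $w_j=(\kappa)_j$ with $\kappa>1$, or let $w_j=1$. If all matrices $[g^{(i+j)}(x)/w_{i+j}]$, $x\in J$, are positive semidefinite, then $g\in\mathcal C_{-\kappa}(J)$ in the first case and $g\in\mathcal C_\infty(J)$ in the second.*

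The proof, which is the argument of [3, 25], is in Appendix A. Since $(p)_{j+k}=(p)_k(p+k)_j$, the lemma applies to $g=f^{(k)}$. This proves both theorems for $\alpha\le1$.

## 4 Necessity for $\alpha>1$: matrix elements of pencils

### 4.1 The approximation theorem

Fix a compact interval $I=[a_0,b_0]$. Call a Hermitian pencil $X(c)=A-cB$ *admissible* if $X(a_0)>0>X(b_0)$. Equivalently, $X(c)=B^{1/2}(L-c)B^{1/2}$, where $B>0$ and the spectrum of $L$ lies in the interior of $I$.

For $s>-1$, let $\mathcal A_s$ be the vague closure of the set of measures
$$\langle v|X(c)_+^s|v\rangle\,dc,$$
where $X$ is admissible of any size and $v$ is any vector. These densities are locally integrable, because the eigenvalues of $X(c)$ decrease at rate at least $\lambda_{\min}(B)$. Direct sums show that $\mathcal A_s$ is a convex cone. Its elements are carried by $(-\infty,b_0]$. We identify a density with its measure.

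**Theorem 4.1 (Approximation by matrix elements).** *Let $s>-1$ and let $\eta\in C_c^\infty((a_0,b_0))$ be real. Suppose that both functions*
$$\phi_+(c)=\int(\ell-c)_+^s\eta(\ell)\,d\ell,\qquad\phi_-(c)=\int(c-\ell)_+^s\eta(\ell)\,d\ell$$
*are nonnegative on $\mathbb R$. Then $\phi_+\in\mathcal A_s$.*

The function $\eta$ may change sign, and this is what gives the theorem its force. The proof combines a construction that raises $s$ by two with a construction for $|s|<1$.

### 4.2 Tools: bordering and Pick functions

**Lemma 4.1 (Bordering).** *Let $s>-1$, let $X$ be admissible, let $W(c)$ be an affine rectangular matrix function, and let $l_0\in(a_0,b_0)$. For $N$ large and every $\delta>0$, the pencil*
$$X_\delta(c)=\begin{pmatrix}X(c)&\sqrt\delta\,W(c)\\\sqrt\delta\,W(c)^*&\delta N(l_0-c)\end{pmatrix}$$
*is admissible. As $\delta\downarrow0$,*
$$\delta^{-1}\big[(X_\delta)_+^{s+2}\big]_{22}\to W^*X_+^sW\quad\text{in }L^1_{\rm loc}(\mathbb R).$$

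*Proof.* Schur complements at $a_0$ and $b_0$ show that $X_1$ is admissible for large $N$. So is $X_\delta=D_\delta X_1D_\delta$, where $D_\delta=1\oplus\sqrt\delta$.

The second block column of $X_\delta$ is $\sqrt\delta\,U$, where $U$ has blocks $W$ and $\sqrt\delta N(l_0-c)$. The expression in the lemma is therefore $U^*(X_\delta)_+^sU$. By Cauchy–Schwarz it suffices to prove
$$[(X_\delta)_+^s]_{11}\to X_+^s,\qquad\delta\,\|(X_\delta)_+^s\|\to0\qquad\text{in }L^1_{\rm loc}.\tag{7}$$

Fix $c$ with $X(c)$ and $X_1(c)$ invertible. Then $X_\delta(c)=(X(c)\oplus0)+O(\sqrt\delta)$. The eigenvalues tending to zero have modulus at least a constant times $\delta$. The $(1,1)$ block of their spectral projection is $O(\delta)$. Since $s>-1$, the first limit in (7) holds pointwise at $c$. For $s\ge0$, bounded convergence now proves (7).

Let $s<0$ and $\delta\le1$. Choose analytic eigenvalues $\lambda_j(c)$ and unit eigenvectors $\psi_j(c)$ of $X_\delta(c)$, with first blocks $\psi_j^{(1)}$. For some $c_0>0$ independent of $\delta$,
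$$-\lambda_j'\ge c_0\max\big(\delta,\|\psi_j^{(1)}\|^2\big).$$
Each $\lambda_j$ has a zero $c_j\in I$, so $|\lambda_j(c)|\ge c_0\delta|c-c_j|$. The second quantity in (7) is thus $O(\delta^{1+s})$ in $L^1_{\rm loc}$.

For $-1<s'<s$ and a bounded interval $K$,
$$\int_K\operatorname{tr}\big[|X_\delta|^{s'}\big]_{11}\,dc\le c_0^{-1}\sum_j\int_K|\lambda_j|^{s'}|\lambda_j'|\,dc\le C.$$
By Jensen's inequality, $[|X_\delta|^s]_{11}$ is bounded in $L^{s'/s}(K)$. As $s'/s>1$, this gives uniform integrability and proves the first limit. ∎

**Corollary 4.1 (Polynomial vectors).** *Let $s>-1$, let $X$ be admissible, and let $w(c)$ be a vector polynomial of degree at most $m$. Then $\langle w|X_+^s|w\rangle\in\mathcal A_{s+2m}$. In particular, $|R|^2\mathcal A_s\subset\mathcal A_{s+2m}$ for every complex polynomial $R$ of degree at most $m$.*

*Proof.* Write $w=W\tilde w$, where $W(c)$ is the block row $(1\ \ c)$ and $\deg\tilde w\le m-1$. Apply Lemma 4.1 and induct on $m$. ∎

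For $|\tau|<1$, put $\Lambda_\tau(z)=(z^\tau-1)/\tau$ and $C_\tau=\sin(\pi\tau)/(\pi\tau)$, with $\Lambda_0=\log$ and $C_0=1$. Then $\Lambda_\tau$ is a Pick function, and
$$\Lambda_\tau(z)=C_\tau\int_0^\infty\Big(\frac1{1+t}-\frac1{z+t}\Big)t^\tau\,dt.\tag{8}$$

**Lemma 4.2 (Powers of a Schur complement).** *Let $|\tau|<1$. Let $\nu$ be a probability measure with compact support in $(a_0,b_0)$, and define $d$ by $1/d(z)=\int(z-\ell)^{-1}d\nu(\ell)$. The Herglotz measure of $\Lambda_\tau\circ d$ belongs to $\mathcal A_\tau$.*

*Proof.* By approximation we may assume that $\nu$ has finite support. It is then the spectral measure, in the vector $e_1$, of a matrix $L=\begin{pmatrix}l&y^*\\y&L'\end{pmatrix}$. For $0<\varepsilon\le1$, put
$$X(c)=D(L-c)D,\qquad D=\operatorname{diag}(1,\varepsilon^{-1/2},\dots,\varepsilon^{-1/2}),\tag{9}$$
and let $F_\varepsilon(z)=\langle e_1|\Lambda_\tau(-X(z))|e_1\rangle$. By (8), this is a Pick function.

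Off the spectrum of $L$, it extends continuously to the real axis, with
$$\pi^{-1}\operatorname{Im}F_\varepsilon(c)=C_\tau\langle e_1|X(c)_+^\tau|e_1\rangle.$$
Its Herglotz measure has no atoms. Indeed, $u\|(t-X(c+iu))^{-1}\|$ is at most $1$, and tends to $0$ as $u\downarrow0$ for all but finitely many $t$. Dominated convergence in (8) gives $uF_\varepsilon(c+iu)\to0$. So the Herglotz measure of $F_\varepsilon$ lies in $\mathcal A_\tau$.

Finally,
$$\langle e_1|(t-X(z))^{-1}|e_1\rangle=\frac1{t+d_{\varepsilon t}(z)},\qquad d_u(z)=z-l-y^*(z+u-L')^{-1}y .$$
For fixed $z$, the numbers $d_u(z)$ are bounded in $u\ge0$ and have imaginary part at least $\operatorname{Im}z$. Also $d_0=d$. Dominated convergence in (8) gives $F_\varepsilon\to\Lambda_\tau\circ d$ pointwise. ∎

### 4.3 Proof of the approximation theorem

Letting $c\to-\infty$ in $\phi_+$ shows that $\int\eta\ge0$. After adding an arbitrarily small nonnegative bump and rescaling, we may assume that $\int\eta=1$ and that $\phi_++\phi_->0$ everywhere. Let $[a_1,b_1]\subset(a_0,b_0)$ contain the support of $\eta$. Write $s=2m+\tau$, with $m\in\mathbb N_0$ and $-1<\tau\le1$.

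We use the exponential representation of Markov and Krein [15]. Let $\xi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,a_1]$ and to $0$ on $[b_1,\infty)$. Put
$$d(z)=(z-a_1)\exp\int_{a_1}^{b_1}\frac{\xi(c)}{c-z}\,dc.\tag{10}$$
Then $\arg d$ is the Poisson integral of $\pi\xi$. So $-1/d$ is a Pick function, real and analytic on $\mathbb R\setminus[a_1,b_1]$, and asymptotic to $-1/z$. Hence Lemma 4.2 applies to $d$.

**Case 1: $\tau=0$.** The function $P=\phi_++\phi_-$ is a positive polynomial of degree $2m$. Thus $P=|R|^2$ on $\mathbb R$, with $\deg R=m$. Take $\xi=\phi_+/P$ in (10). The Herglotz measure of $\log d$ is $\xi\,dc$, so $\xi\in\mathcal A_0$. Corollary 4.1 gives $\phi_+=|R|^2\xi\in\mathcal A_s$.

**Case 2: $0<|\tau|<1$.** We use a factorization in the spirit of that of generalized Nevanlinna functions [6]. The function $\Psi(z)=\int(z-\ell)^s\eta(\ell)\,d\ell$ is holomorphic in the upper half-plane and continuous on its closure. Its boundary values
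$$\Psi(c)=\phi_-(c)+e^{i\pi\tau}\phi_+(c)$$
never vanish. Their argument is $\pi\tau\xi(c)$ for a function $\xi$ as above. Define $d$ by (10), and let $P=\Psi/d^\tau$.

Near each real point, $P$ has a holomorphic logarithm whose imaginary part tends to zero on the axis. By Schwarz reflection, $P$ extends to an entire function that is positive on $\mathbb R$. Since $P(z)\sim z^{2m}$ at infinity, it is a polynomial of degree $2m$.

The identity $d^\tau=\Psi/P$ shows that the Herglotz measure of $\Lambda_\tau\circ d$ is $C_\tau(\phi_+/P)\,dc$. By Lemma 4.2, $\phi_+/P\in\mathcal A_\tau$. Corollary 4.1 again gives $\phi_+\in\mathcal A_s$.

**Case 3: $\tau=1$.** Now $P=\phi_+-\phi_-$ is a polynomial of degree $2m+1$, positive for $c\le a_1$ and negative for $c\ge b_1$. We have
$$\phi_+=P_++\min(\phi_+,\phi_-),$$
and we treat the two terms separately.

Let $l_1<\dots<l_{2j+1}$ be the sign changes of $P$. Then $P=|R|^2\prod_i(l_i-c)$, with $\deg R=m-j$. By the converse to Cauchy interlacing, there is a Hermitian $L$ with eigenvalues $l_1,l_3,\dots,l_{2j+1}$ whose submatrix $L'$, obtained by deleting the first row and column, has eigenvalues $l_2,\dots,l_{2j}$. Let $\chi=\det(L-c)$ and $\chi_1=\det(L'-c)$. With $X$ and $D$ as in (9), set
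$$w(c)=R(c)\,D^{-1}\operatorname{adj}(L-c)\,e_1 .$$
This vector has degree at most $m$. It satisfies $Xw=R\chi e_1$ and $\langle w|X|w\rangle=|R|^2\chi\chi_1=P$. Moreover $\|w\|\to|R\chi_1|$ as $\varepsilon\downarrow0$. Therefore
$$|P|\le\big\langle w\big|\,|X|\,\big|w\big\rangle\le\|w\|\,\|Xw\|\to|P|$$
locally uniformly. So $\langle w|X_+|w\rangle\to P_+$, and $P_+\in\mathcal A_s$ by Corollary 4.1.

The second term is nonnegative and supported in $[a_1,b_1]$. Since $\mathcal A_1\subset\mathcal A_s$, it suffices to show that $\delta_l\in\mathcal A_1$ for every $l\in(a_0,b_0)$. Translate so that $l=0$, and use (9) with $L=\begin{pmatrix}0&y\\y&0\end{pmatrix}$ and a small fixed $y>0$. We have $X_{11}=-c$, and $|X|_{11}=|c|$ for $|c|\ge y$. For $|c|<y$, the identity $|X|=(X^2+|\det X|)/\operatorname{tr}|X|$ gives
$$|X|_{11}=\frac{2y^2-(1-\varepsilon)c^2}{\sqrt{(1-\varepsilon)^2c^2+4\varepsilon y^2}}.$$
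As $\varepsilon\downarrow0$, this stays bounded outside each neighbourhood of $c=0$, while its integral diverges. Suitable multiples of $[X_+]_{11}$ therefore converge vaguely to $\delta_0$. ∎

### 4.4 Proof of the two characterizations

Let $\alpha>1$ and $s=r-k$. The case $s=-1$ was settled in Section 2.4, so assume $s>-1$. Fix a compact interval $I\subset J$.

**Step 1: a fractional derivative.** Let $\tilde f\in C_c^\infty(\mathbb R)$ agree with $f$ on $I$. For an integer $j>r+1$, put
$$h=\frac{\tilde f^{(j)}*x_+^{j-r-2}}{\Gamma(r+1)\Gamma(j-r-1)}.$$
Then $h$ is smooth, vanishes near $-\infty$, and satisfies $\tilde f=h*x_+^r$. For an admissible pencil $X=B^{1/2}(L-c)B^{1/2}$ and for $\ell\in I$, (1) gives
$$E_f(B^r,L)=\int h(c)\operatorname{tr}X(c)_+^r\,dc,\qquad f^{(k)}(\ell)=\frac{\Gamma(r+1)}{\Gamma(s+1)}\int(\ell-c)_+^sh(c)\,dc.\tag{11}$$

**Step 2: positivity on $\mathcal A_s$.** We claim that $\int h\,\langle v|X_+^s|v\rangle\,dc\ge0$ for all admissible $X$ and all $v$.

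If $k=1$, replacing $X$ by $X+uvv^*$ with $u>0$ increases $L$. Differentiating (11) at $u=0$ proves the claim. The difference quotients are locally bounded in $c$ because $r\ge1$.

If $k=2$, use Lemma 4.1 with the constant column $W=v$. The slope of $X_\delta$ is $-(B\oplus\delta N)$, so (5) gives
$$\int h\,\big[\operatorname{tr}(X_\delta)_+^r-\operatorname{tr}X_+^r\big]\,dc\ge(\delta N)^rf(l_0).$$
Differentiating $X_\delta=D_\delta X_1D_\delta$ yields
$$\partial_\delta\operatorname{tr}(X_\delta)_+^r=r\delta^{-1}\big[(X_\delta)_+^r\big]_{22}.$$
Divide the inequality by $\delta$ and let $\delta\downarrow0$. The left side tends to $r\int h\langle v|X_+^s|v\rangle\,dc$ by Lemma 4.1. The right side tends to $0$ because $r>1$. This proves the claim.

The support of $h$ meets $(-\infty,b_0]$ in a compact set. Hence $\int h\,d\phi\ge0$ for every $\phi\in\mathcal A_s$.

**Step 3: duality.** Let $\eta\in C_c^\infty(J)$ satisfy $\phi_\pm\ge0$, and choose $I$ with the support of $\eta$ in its interior. Theorem 4.1, Step 2 and (11) give
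$$\int f^{(k)}\eta\,d\ell=\frac{\Gamma(r+1)}{\Gamma(s+1)}\int h\phi_+\,dc\ge0 .$$
Mollification preserves $\phi_\pm\ge0$, so the same conclusion holds for bounded $\eta$ with compact support in $J$. By the Hahn–Banach theorem, on each compact subinterval $f^{(k)}$ is an $L^1$ limit of positive combinations of the functions $(\ell-c)_+^s$ and $(c-\ell)_+^s$. Lemma 2.1 gives $f^{(k)}\in\mathcal C_s(J)$. This completes the proofs of Theorems 2.1 and 2.2. ∎

## 5 Deflation in the convex order

Write $\omega\preceq_{\rm cx}\nu$ if $\int f\,d\omega\le\int f\,d\nu$ for every convex $f$. For compactly supported measures of equal mass and mean, it suffices to test $f=|\ell-c|$ for $c\in\mathbb R$.

**Theorem 5.1 (Convex Born domination).**

*(i) If $\alpha\in[\frac12,\frac23]\cup\{\infty\}$, then $\omega_\alpha\preceq_{\rm cx}\nu_L$ for all $\sigma>0$ and Hermitian $L$.*

*(ii) If $\frac23<\alpha<\infty$, there are a faithful state $\sigma$ and an observable $L$ on $\mathbb C^3$ with $\operatorname{tr}\sigma L=0$ and $\int|\ell|\,d\omega_\alpha>\int|\ell|\,d\nu_L$. If $1\le\alpha<\infty$, the ratio of the two sides can be arbitrarily large.*

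Dimension three is minimal. For a qubit, $\nu_L$ is carried by the endpoints of the spectral interval, so it dominates every law on that interval with the same mean.

### 5.1 A formula for the deficit

**Proposition 5.1 (Deficit formula).** *Let $\frac12<\alpha<\frac23$, that is, $1<p<2$. Put $P_u=(1+u\sigma^{1/p})^{-1}$. Then*
$$\int|\ell|\,d\nu_L-\int|\ell|\,d\omega_\alpha=\frac{|\sin\pi p|}\pi\int_0^\infty\Big(\operatorname{tr}P_u|L|-\big\|P_u^{1/2}LP_u^{1/2}\big\|_1\Big)\frac{du}{u^{p+1}}\tag{12}$$
*for every invertible Hermitian $L$.*

*Proof.* Let $T=\sigma^{1/p}$, $L_u=P_u^{1/2}LP_u^{1/2}$ and $dm=\pi^{-1}|\sin\pi p|\,u^{-p-1}du$. For $x>0$, the beta integral gives
$$\int\big[ux-\log(1+ux)\big]dm=\frac{x^p}p,\qquad\int\Big[\frac1{1+ux}-1+ux\Big]dm=x^p.\tag{13}$$
For $F\in C^2([-\|L\|,\|L\|])$, define
$$\mathcal R_F(T,L)=\int\big[\operatorname{tr}F(L_u)-\operatorname{tr}F(L)+u\operatorname{tr}TLF'(L)\big]\,dm .$$
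The bracket is the first-order Taylor remainder of $u\mapsto\operatorname{tr}F(L_u)$. Since the eigenvalues of $L_u$ can be chosen analytic in $u$, it is $O(\min(u,u^2)\|F\|_{C^2})$. We claim that
$$\mathcal R_F(T,L)=\int\mathcal R_F(1,\ell)\,d\omega_\alpha(\ell).\tag{14}$$

First take $F(\ell)=-\log(1-t\ell)$ with $t$ small and real, and put $M=T^{1/2}(1-tL)^{-1}T^{1/2}$. Factoring $\det(1+uT-tL)$ in two ways gives
$$\det(1+uT)\det(1-tL_u)=\det(1-tL)\det(1+uM).$$
The bracket therefore equals
$$\operatorname{tr}[uM-\log(1+uM)]-\operatorname{tr}[uT-\log(1+uT)].$$
By (13), $\mathcal R_F(T,L)=(\operatorname{tr}M^p-\operatorname{tr}\sigma)/p$. So (14) for this $F$ is (2). Expanding in $t$ gives (14) for polynomials, and density gives it for all $F\in C^2$.

Now take $F=(\ell^2+\varepsilon^2)^{1/2}$ and let $\varepsilon\downarrow0$. The functions $F$, $\ell F'$ and $\ell^2F''$ remain uniformly bounded. For $0\le u\le1$, the eigenvalues of $L_u$ stay away from zero. Dominated convergence thus applies on both sides of (14). Since $\mathcal R_{|\cdot|}(1,\ell)=|\ell|$ by (13), we get
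$$\int|\ell|\,d\omega_\alpha=\int\big[\|L_u\|_1-\operatorname{tr}|L|+u\operatorname{tr}T|L|\big]\,dm .$$
By (13) again, $\operatorname{tr}\sigma|L|$ is the same integral with $\operatorname{tr}P_u|L|$ in place of $\|L_u\|_1$. Subtracting gives (12). ∎

*Proof of Theorem 5.1(i).* Splitting $L$ into its positive and negative parts gives $\|P^{1/2}LP^{1/2}\|_1\le\operatorname{tr}P|L|$ for $P\ge0$. So the integrand in (12) is nonnegative. Apply this to $L-c$ for $c$ outside the spectrum, and extend to all $c$ by continuity. This proves the claim for $\frac12<\alpha<\frac23$.

By (2), $\omega_\alpha$ is weakly continuous in $p$, which gives $\alpha=\frac23$. At $\alpha=\frac12$ the two measures coincide. At $\alpha=\infty$, the claim is the same trace-norm inequality with $P=\sigma$, by (1). ∎

### 5.2 A qutrit with inflated deviation

*Proof of Theorem 5.1(ii).* Take
$$\sigma=\operatorname{diag}(1,\kappa,\kappa'),\qquad L=\begin{pmatrix}0&\sqrt\varepsilon&0\\\sqrt\varepsilon&0&\sqrt{1-\varepsilon}\\0&\sqrt{1-\varepsilon}&0\end{pmatrix}.$$
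Then $\operatorname{tr}\sigma L=0$, $L^3=L$ and $|L|=L^2$. We compute in the limit $\kappa'\downarrow0$, where $\int|\ell|\,d\nu_L=\varepsilon+\kappa$. Strict inequalities persist for small $\kappa'>0$ and after normalization. Write $U$ for the limit of $\int|\ell|\,d\omega_\alpha$.

**Case 1: $\frac23<\alpha<1$.** Here $p>2$. The function $(1-it)^{-p}$ is the characteristic function of a gamma variable of mean $p$, and $\int_{\mathbb R}(1-\cos tx)t^{-2}dt=\pi|x|$. Hence, with $Z$ the transform (2),
$$U=\frac1{\pi p}\int_{\mathbb R}\operatorname{Re}\big[Z(0)-Z(it)\big]\frac{dt}{t^2}.$$
Put $w=\kappa^{1/p}$, and use $(1-tL)^{-1}=1+(tL+t^2L^2)/(1-t^2)$. At the argument $i\tan\theta$, the nonzero block of the matrix in (2) has trace $1-\varepsilon\sin^2\theta+w\cos^2\theta$ and determinant $w\cos^2\theta$. Its eigenvalues $\lambda_\pm$ solve
$$(1-\lambda)(\lambda-w\cos^2\theta)=\varepsilon\lambda\sin^2\theta .$$
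For small $\varepsilon,w$ and $|\theta|<\pi/2$, they are simple and positive, with $\lambda_+$ near $1$. By analytic continuation, $Z(i\tan\theta)=\lambda_+^p+\lambda_-^p$. The equation gives
$$\varepsilon\sin^2\theta\,(1+w\cos^2\theta)\le1-\lambda_+\le2\varepsilon\sin^2\theta .$$
In particular $\lambda_+\ge\cos^2\theta$, so $\lambda_-=w\cos^2\theta/\lambda_+\le w$.

Now $Z(0)=1+w^p$, and $1-\lambda^p\ge p(1-\lambda)-\binom p2(1-\lambda)^2$ on $[0,1]$. Therefore
$$U\ge\frac1{\pi p}\int_{-\pi/2}^{\pi/2}\frac{1-\lambda_+^p}{\sin^2\theta}\,d\theta\ge\varepsilon+\frac{\varepsilon w}2-(p-1)\varepsilon^2 .$$
Choosing $\varepsilon=w/(4(p-1))$ gives
$$U-(\varepsilon+\kappa)\ge\frac{w^2}{16(p-1)}-w^p,$$
which is positive for small $w$ because $p>2$.

**Case 2: $1\le\alpha<\infty$.** Take $\kappa=\varepsilon$, so that the Born value is $2\varepsilon$. By (3),
$$U=\sqrt\varepsilon\int|\ell|\,d\omega',\qquad\omega'=\omega_\alpha\left[\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix},\begin{pmatrix}0&1\\1&0\end{pmatrix}\right].$$
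The measure $\omega'$ is carried by $[-1,1]$ and has mass at most $2$.

At $\alpha=1$, differentiating (1) twice gives
$$\int|\ell|\,d\omega'\ge\int\ell^2d\omega'=\frac{2(1-\varepsilon)}{\log(1/\varepsilon)}.$$
So $U/(2\varepsilon)\to\infty$ as $\varepsilon\downarrow0$.

For $1<\alpha<\infty$, put $w=\varepsilon^{1/r}$. Near $c=0$, the positive eigenvalue of the sandwiched $2\times2$ pencil is $\sqrt w-\frac12(1+w)c+O(c^2)$. Evaluate (1) and its $c$-derivative at $c=0$. For $Y=\ell_+/\sqrt w$, this gives
$$\int Y^r\,d\omega'=1,\qquad\int Y^{r-1}d\omega'=\frac{1+w}2 .$$
Since $r>1$, there is a constant $C$ with $y^{r-1}\le\frac1{12}(1+y^r)+Cy$ for all $y\ge0$. Hence $\int Y\,d\omega'\ge1/(4C)$, and
$$\frac U{2\varepsilon}\ge\frac{\varepsilon^{-1/(2\alpha)}}{8C}\to\infty.\qquad∎$$

## 6 Discussion

Although $\omega_\alpha$ is an ordinary probability measure, its averages obey data processing only on the cone generated by the integrands that define it. That cone contains all convex functions only at $\alpha=\infty$. The comparison with the Born measure is a weaker requirement, and it holds for all convex functions on the additional range $\frac12\le\alpha\le\frac23$.

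Three questions remain open here. First, our necessity proofs use matrices of unbounded size. The classes obtained in a fixed dimension would be the analogues of the matrix monotone and matrix convex functions of order $n$. Second, for $\frac23<\alpha<\infty$ we have not identified all $f$ with $\int f\,d\omega_\alpha\le\int f\,d\nu_L$. This class contains the cone of Theorem 2.2 and excludes $|\ell|$. Third, Theorem 5.1 compares each order with $\alpha=\frac12$ only. We do not know for which other pairs of orders the spectral measures are always comparable in the convex order.

## Appendix A. Classical tools: proofs

**Proof of Lemma 2.1.** First let $-1<s<\infty$. Consider the kernels $(1+c^2)^{-s/2}(\ell-c)_+^s$, indexed by $c\in[-\infty,b)$, where $c=-\infty$ gives the constant $1$. Index the reflected kernels by $(a,\infty]$ in the same way. Pairing with a test function on $J$ gives a continuous, compactly supported function on each index space. For a suitable nonnegative test function, it is strictly positive on any prescribed compact set. The representing measures of $g_n$ are therefore eventually bounded on each compact set. A subsequence converges vaguely, and the limits represent $g$.

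Now let $s<-1$ or $s=\infty$, and translate so that $0\in J$. The $g_n$ are convex, so they converge locally uniformly. Their representing measures, in (4) or in the Laplace representation, have bounded masses $g_n(0)$. In the first case the measures are carried by compact intervals decreasing to $[1/a,1/b]$. In the second, the bounds on $g_n$ give tightness and uniform integrability of $e^{t\ell}$ for each $\ell\in J$. In both cases a weak limit represents $g$. ∎

**Proof of Lemma 3.1.** All even derivatives of $g$ are nonnegative. If $[x-h,x+h]\subset J$, Taylor's formula for $g(x+h)+g(x-h)$ gives
$$\sum_j\frac{g^{(2j)}(x)\,h^{2j}}{(2j)!}\le\max_{[x-h,x+h]}g .$$
The $2\times2$ minors give $|g^{(2j+1)}|^2\le g^{(2j)}g^{(2j+2)}$. These bounds are locally uniform, so $g$ is real analytic on $J$.

Translate so that $0\in J$. By Hamburger's theorem, $g^{(j)}(0)=w_j\int t^jd\mu$ for some positive measure $\mu$. The bound above shows that $\mu$ has compact support in the first case, and exponential moments near zero in the second. So near $0$,
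$$g(\ell)=\int e(t\ell)\,d\mu(t),\qquad e(x)=(1-x)^{-\kappa}\ \text{ or }\ e(x)=e^x .$$
The integral over $t\le0$ is analytic near $[0,\infty)$. The integral over $t>0$ is a power series with nonnegative coefficients, and it therefore continues analytically along $[0,b)$. By Pringsheim's theorem its radius of convergence is at least $b$. By monotone convergence the representation holds on $[0,b)$, and in the first case $\mu$ is carried by $t\le1/b$. The same argument applies on $(a,0]$. ∎
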